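# Impact of Network Size on Reinforcement Learning with Clock Offsets: Vanishing Offsets Can Produce Unbounded Policies

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask whether the tolerance of off-policy reinforcement learning (RL) to sensor-actuator clock offsets survives when the actor-critic network is enlarged. We show that, generically, it does not. The setting is one least-squares policy iteration step for a smooth plant of order at least two with a controllable linearization, using polynomial networks and unlimited data from random sinusoidal probing. If the offset tends to zero while the degree is at least its reciprocal, the learned policy diverges in the supremum norm and its mean-square error stays bounded away from zero. For offsets that vary randomly between data windows, this holds for every cost and a generic sampling density, and for every density and a generic cost. For constant offsets, it holds for linear plants with linear initial policies and a generic smooth cost. The cause is a family of spurious value functions that are discontinuous at the equilibrium. We also show that confining the network to a Sobolev ball that contains the exact iterates restores a size-independent tolerance, provided those iterates are stabilizing and keep the learning domain invariant.**

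## I. Introduction

A learning component in a cyber-physical system must pair state records with input records, and these are stamped by different clocks. Its designer therefore has two resources to choose: the accuracy of the synchronization and the size of the network. One would like to choose them separately, so that a larger network reduces the approximation error without calling for better clocks.

This separation is part of the guarantee stated by Fotiadis, Kanellopoulos, Vamvoudakis and Hugues [1] for the off-policy algorithm of Jiang and Jiang [2]. In [1, Lemma 1], one bound on the offset serves all sufficiently large networks. The proof sketch, however, estimates the weights of a network of fixed size. We ask what the algorithm learns when the network grows and the offset shrinks at the same time.

The answer comes from a feature of undiscounted, deterministic problems. Any function that is constant along closed-loop trajectories can be added to the value function without violating the policy evaluation equation away from the equilibrium. Such a function is either constant or discontinuous at the equilibrium, so a small network cannot represent it, while a large one nearly can. An offset adds a small term to the loss that depends on the actor, and this term decides among the nearly exact solutions.

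*Related Work:* The analysis of [1] was extended to games and quantized data in [3]. For linear-quadratic problems, where the parametrization is finite, policy iteration is robust to small errors [4]. Quadrature errors in integral RL are studied in [5]. For discounted problems with elliptic noise, [6] proves oracle inequalities for an algorithm built on Sobolev norms.

It is known that a small residual need not imply a good solution. Residual methods are biased by noisy transitions [7], the Hamilton-Jacobi-Bellman equation has non-stabilizing solutions [8], and its $L^2$ residual can fail to control the error [9]. Networks trained on Hamilton-Jacobi-Isaacs residuals have been observed to select non-viscosity solutions [10]. In semi-supervised learning, singularities at isolated points likewise become free in dimension two and above [11]. Our result concerns the unique global minimizer of a linear least-squares problem, on data that identify the true solution among smooth functions. We prove that an arbitrarily small timing error drives this minimizer away, and we bound the network size at which this happens.

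*Contributions:* First, we construct spurious actor-critic pairs of degree $N$ whose residual is $O(N^{-\gamma})$ for every $\gamma<(d+1)/2$. Here $d\in(1,n]$ is the sum of the closed-loop decay rates divided by the largest one. Second, we prove that offsets of size $\delta\geqslant N^{-\gamma}$, with $\delta\to0$, make the first learned policy unbounded in the generic cases listed in the abstract (Theorem 1). The guarantee of [1, Lemma 1], read uniformly on the learning domain, therefore fails. In an explicit example this happens even though learning starts at the optimal policy. Third, under the conditions of Theorem 2, a norm constraint gives a size-independent tolerance for any finite number of iterations.

*Notation:* We write $|\cdot|$ for the Euclidean norm. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ without subscripts refer to $L^2$ of the data distribution. Smooth means $C^\infty$. Positive constants $C,c$ may change between lines and do not depend on $N$, $\delta$ or $k$.

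## II. Problem Formulation and Preliminaries

### A. Plant and Policy Iteration

Consider the plant
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad n\geqslant2,\quad u\in\mathbb R^m,$$
with $f,g$ smooth and $f(0)=0$. The running cost is $Q(x)+r(u)$, where $Q$ is smooth and positive definite, $r(u)=u^{\mathrm T}Ru$, and $R\succ0$. Learning takes place on $\Omega$, the closure of a smooth bounded domain containing the origin. Only a neighborhood of $\Omega$ matters, and we cut off all vector fields outside it.

**Definition 1.** A smooth policy $\mu$ with $\mu(0)=0$ is *regular* if $f+g\mu$ points strictly into $\Omega$ along $\partial\Omega$, has a Hurwitz linearization at the origin, and drives every point of $\Omega$ to the origin. □

The value function $V_i$ of a regular policy $\mu_i$ is smooth on $\Omega$, because the flow and its spatial derivatives decay exponentially. Exact policy iteration (PI) is
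$$\nabla V_i^{\mathrm T}(f+g\mu_i)+Q+r(\mu_i)=0,\quad V_i(0)=0,\qquad \mu_{i+1}=-\tfrac12R^{-1}g^{\mathrm T}\nabla V_i. \tag{1}$$
Let $F=f+g\mu_0$, with flow $\varphi_t$, and let $A=DF(0)$ and $B=g(0)$.

**Assumption 1.** The policy $\mu_0$ is regular and $(A,B)$ is controllable. □

Let $\Lambda$ be the largest real part of an eigenvalue of $-A$, let $\sigma=-\operatorname{tr}A$, and put $d=\sigma/\Lambda$. Since $n\geqslant2$, we have $d>1$.

### B. Data and Clock Offsets

A *window* is a trajectory $x_t$, $t\in[0,T]$, generated by $u=\mu_0(x)+w$, with probing signal
$$w(t)=\sum_{j\geqslant0}\Gamma_j\big(\theta_j\cos j\omega t+\theta_j'\sin j\omega t\big).$$
The $\Gamma_j$ are positive diagonal matrices with $\sum_j(1+j)|\Gamma_j|<\infty$, and $0<\omega T<2\pi$. All entries of $\theta=(\theta_j,\theta_j')_{j\geqslant 0}$ lie in $[-1,1]$. Windows that leave $\Omega$ are discarded. Let $\mathsf M$ be the product of Lebesgue measure in $x_0$ and the uniform law in each entry of $\theta$, restricted to the retained windows.

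As in [1], the learner receives the correct state and a shifted input record. On each window this record is
$$\bar u(t)=u(t-\delta\zeta).$$
Here $0\leqslant\delta\leqslant\delta_0$ is the size of the offset, and $\omega(T+2\delta_0)<2\pi$. The same dynamics define $u$ on $[-\delta_0,T+\delta_0]$.

**Assumption 2.** The windows are independent and identically distributed. The pair $(x_0,\theta)$ has a density $p$ with respect to $\mathsf M$, where $p$ and $1/p$ are bounded. The factor $\zeta\in[-1,1]$ is independent of $(x_0,\theta)$ and is not almost surely zero. □

We will use three elementary properties.

- **(P1)** The map $\theta\mapsto w$ is continuous from a compact product space into $C^1$, and nonempty open sets of $\theta$ have positive measure. In particular, the functions $\dot u$ are uniformly bounded and equicontinuous. Every trigonometric polynomial of base frequency $\omega$ is a possible $w$ after scaling down, and these polynomials are dense in $C^1[-\delta_0,T+\delta_0]$.
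- **(P2)** If $x_0$ ranges over a compact subset of $\operatorname{int}\Omega$ and $\sup|w|$ is small, the window is retained and stays close to $\varphi_t(x_0)$.
- **(P3)** For fixed $\theta$, the map $x_0\mapsto x_t$ is a diffeomorphism whose Jacobian is uniformly bounded above and below. Hence $(x_t,\theta)$ has a bounded density with respect to the product measure.

### C. Learning-based PI

Given the current policy $\mu$, the residual of a critic $V$ and an actor $\nu$ on a window is
$$e=V(x_T)-V(x_0)+\int_0^T\Big(Q(x_t)+r(\mu(x_t))+2\nu(x_t)^{\mathrm T}R\big(\bar u(t)-\mu(x_t)\big)\Big)\mathrm dt. \tag{2}$$
The algorithm of [1], [2] minimizes the sum of $e^2$ over $K$ windows. Our network consists of all pairs $(V,\nu)$ of polynomials of degree at most $N$ that vanish at the origin.

Until Section III-D we study the first step, $\mu=\mu_0$, and let $(\hat V_0,\hat\mu_1)$ minimize $\|e\|$. Lemma 1(b) and the law of large numbers show that this minimizer is unique and is the almost sure limit of the estimates as $K\to\infty$. The errors found below are therefore not removed by more data.

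Write $q=2R\nu$ and $z=(V,q)$. Let $\hat z=(\hat V_0,\hat q)$ be the learned pair and $z_0=(V_0,q_0)$ the exact one, so that $q_0=-g^{\mathrm T}\nabla V_0$. Define
$$\mathcal Az=V(x_T)-V(x_0)+\int_0^Tq(x_t)^{\mathrm T}w(t)\,\mathrm dt,\qquad b(q)=\int_0^Tq(x_t)^{\mathrm T}\dot u(t)\,\mathrm dt,$$
$$\mathcal D_\delta q=\frac1\delta\int_0^Tq(x_t)^{\mathrm T}\big(\bar u(t)-u(t)\big)\mathrm dt\quad(\delta>0),\qquad \mathcal D_0q=-\zeta\,b(q).$$
By (1), the residual is
$$e=\mathcal A(z-z_0)+\delta\,\mathcal D_\delta q. \tag{3}$$
Put $[G]=\big\|\int_0^T|G(x_t)|\mathrm dt\big\|$. By (P1) and (P3),
$$\|\mathcal D_\delta q\|\leqslant C[q],\qquad \|(\mathcal D_\delta-\mathcal D_0)q\|\leqslant o(1)[q],\qquad [q]\leqslant C\|q\|_{L^2(\Omega)}, \tag{4}$$
where $o(1)\to0$ as $\delta\to0$, uniformly in $q$.

### D. Loss of Clock Tolerance

**Definition 2.** The learning step *breaks down* if there is $c>0$ with the following property. For every $0<\gamma<(d+1)/2$, and along every sequence of pairs $(\delta,N)$ with $\delta\to0$ and $\delta\geqslant N^{-\gamma}$,
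$$\sup_\Omega|\hat\mu_1|\to\infty\qquad\text{and}\qquad\liminf\|\hat\mu_1-\mu_1\|_{L^2(\Omega)}\geqslant c. \tag{5}$$
□

The choice $\gamma=1$ is always allowed. Under breakdown, any prescribed bound on the supremum error forces the tolerable offset below $N^{-\gamma}$ for all large $N$. Assumptions 1-2 are in force from now on.

## III. Main Results

### A. Identifiability

We first show that the data are informative. Part (b) below gives the excitation condition [1, Assumption 1] at the first step for every network size. The Lipschitz condition [1, Assumption 2] holds on the windows by (P1).

**Lemma 1.**

*(a) Let $\mu$ be regular, $V\in C^1(\Omega)$ with $V(0)=0$, and $q$ continuous. If $V(x_T)-V(x_0)+\int_0^Tq(x_t)^{\mathrm T}(u-\mu(x_t))\mathrm dt=0$ almost surely, then $V=0$ and $q=0$.*

*(b) For every $N$ and $0\leqslant\delta\leqslant\delta_0$, the map $z\mapsto\mathcal Az+\delta\mathcal D_\delta q$ is injective on the network.*

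*(c) If $z^j=(V^j,q^j)$ are continuous pairs, the $q^j$ are uniformly bounded, and $\|\mathcal Az^j\|\to0$, then $q^j\to0$ weakly in $L^2(\Omega)$.*

*Proof.* By (P1)-(P2), a continuous identity that holds almost surely also holds for every $x_0\in\operatorname{int}\Omega$ and every small possible $w$.

(a) Put $G_0=\nabla V^{\mathrm T}F+q^{\mathrm T}(\mu_0-\mu)$ and $G_1=g^{\mathrm T}\nabla V+q$. The hypothesis reads $\int_0^T(G_0+G_1^{\mathrm T}w)\mathrm dt=0$. Taking $w=0$ and differentiating along the flow gives $G_0\circ\varphi_T=G_0$. Hence $G_0\equiv G_0(0)=0$.

Now scale $w$ to zero. We obtain $\int_0^TG_1(\varphi_tx_0)^{\mathrm T}w\,\mathrm dt=0$ for all trigonometric polynomials $w$, so $G_1=0$. Consequently $\nabla V^{\mathrm T}(f+g\mu)=0$. Regularity of $\mu$ gives $V=0$, and then $q=0$.

(b) For $\delta=0$ this is (a). Otherwise, fix a value $\zeta\neq0$ for which $\mathcal Az+\delta\mathcal D_\delta q$ vanishes almost everywhere. Its derivative at $w=0$ vanishes in all trigonometric directions, and hence in all continuous directions on $[-\delta_0,T+\delta_0]$.

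Directions that vanish on $[0,T]$ do not change the state there. They produce every continuous input variation $\upsilon$ that vanishes on $[0,T]$: solve the linearized open-loop equation for the state variation $\xi$, and take $w=\upsilon-D\mu_0\,\xi$. Thus $\int_0^Tq(\varphi_tx_0)^{\mathrm T}\upsilon(t-\delta\zeta)\mathrm dt=0$ for all such $\upsilon$. The polynomial $q$ therefore vanishes on an open set, so $q=0$. Then $V\circ\varphi_T=V$, so $V=0$.

(c) We first bound the critics. The differences $V^j(x_T)-V^j(x_0)$ are bounded in $L^2$. At $(x_0,w)=(0,0)$, the derivative of $x_T$ with respect to $w$ is $\int_0^Te^{A(T-t)}Bw\,\mathrm dt$, which is onto by controllability. Choose $n$ entries of $\theta$ on which it is invertible. Apply the inverse function theorem uniformly for $x_0$ near zero and for the rest of $w$ small, an event of positive probability. It follows that the law of $(x_0,x_T)$ dominates a multiple of Lebesgue measure on $U\times U$, for some ball $U$ about the origin.

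After subtracting constants, the $V^j$ are therefore bounded in $L^2(U)$. By (P2)-(P3), a local $L^2$ bound on an open set $U'$ gives a local $L^2$ bound on $\varphi_T^{-1}(U')\cap\operatorname{int}\Omega$. Iterating, the $V^j$ are bounded in $L^2_{\rm loc}(\operatorname{int}\Omega)$.

Let $z=(V,q)$ be a weak subsequential limit, with $q\in L^\infty$. For $\psi\in C_c^\infty(\operatorname{int}\Omega)$ and small $w$, put $I_z(w)=\int\psi\,\mathcal Az\,\mathrm dx_0$. After the changes of variables $x_0\mapsto x_t$, this is a pairing of $(V,q)$ with test functions that depend smoothly on $w$. Hence $I_{z^j}\to I_z$ pointwise. Since $I_{z^j}\to0$ in $L^2$, we get $I_z(w)=0$ for all small possible $w$.

The value and the derivative at $w=0$ give, in distributions,
$$V\circ\varphi_T=V,\qquad g^{\mathrm T}\nabla(V\circ\varphi_{T-t})=-q\quad\text{on }\varphi_t(\operatorname{int}\Omega),\quad 0\leqslant t\leqslant T. \tag{6}$$
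Thus, near the origin, $V$ has a bounded derivative along the push-forward of each column of $g$ by $\varphi_s$, $0\leqslant s\leqslant T$. At the origin these fields are the columns of $e^{As}B$, which span $\mathbb R^n$. So $V$ is Lipschitz near the origin. The identity $V=V\circ\varphi_{kT}$ then makes $V$ constant, and (6) with $t=0$ gives $q=0$. ■

### B. Spurious Value Functions

Every $x\in\Omega\setminus\{0\}$ can be written uniquely as $x=\varphi_{\tau(x)}(y(x))$, with $y(x)\in\partial\Omega$ and $\tau(x)\geqslant0$. Both maps are smooth. By a *first integral* we mean a function $h=H\circ y$ with $H\in C^\infty(\partial\Omega)$. We set $q_h=-g^{\mathrm T}\nabla h$.

Since $\nabla h^{\mathrm T}F=0$, we have $\mathcal A(h,q_h)=0$ on every window that avoids the origin. Almost every window does so: for fixed $\theta$, the initial states that reach the origin form a curve. Also, $\nabla h(x)$ can be any prescribed vector orthogonal to $F(x)$ at a given $x\neq0$, because $y$ is a submersion whose kernel is spanned by $F$.

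The gradient of $h$ need not be square integrable. The next lemma shows that integration over a window compensates for this, because the probing signal rarely lets the state linger near the origin. Put $S_k=\varphi_k(\Omega)$.

**Lemma 2.** *For all integers $k\geqslant0$, we have $[1_{S_k}]^2\leqslant C(k+1)e^{-(\sigma+\Lambda)k}$.*

*Proof.* It suffices to consider large $k$. Liouville's formula and the exponential decay of the flow give $\operatorname{vol}S_k\leqslant Ce^{-\sigma k}$.

We use Hartman's theorem [12]: a $C^2$ vector field with Hurwitz linearization $A$ admits a local $C^1$ diffeomorphism $\Psi$ with $D\Psi(0)=I$ and $\Psi\circ\varphi_t=e^{At}\Psi$. Let $v^*$ be a left eigenvector of $A$ whose eigenvalue has real part $-\Lambda$. Controllability gives $v^*B\neq0$. After multiplying $v$ by a phase, $\operatorname{Re}(v^*Be_i)>0$ for some $i$. The function $\psi=\operatorname{Re}(v^*\Psi)$ satisfies $|\psi|\leqslant Ce^{-\Lambda k}$ on $S_k$.

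Take $0<t-t'\leqslant t_*$, with $t_*$ small. Fix $x_{t'}\in S_k$ and all entries of $\theta$ except $\vartheta$, the $i$-th entry of $\theta_0$. The variational equation gives
$$\partial_\vartheta x_t=(\Gamma_0)_{ii}\,(t-t')\big(Be_i+O(|x_{t'}|+t_*)\big).$$
Hence $\partial_\vartheta\psi(x_t)\geqslant c(t-t')$ on $[-1,1]$. The set of $\vartheta$ with $x_t\in S_k$ thus has length at most $Ce^{-\Lambda k}/(t-t')$. By (P3),
$$\mathbb P(x_{t'}\in S_k,\ x_t\in S_k)\leqslant Ce^{-\sigma k}\min\{1,\ e^{-\Lambda k}/(t-t')\}.$$
Integrating in $t'$ and $t$ proves the bound on each time interval of length $t_*$. Finitely many such intervals cover $[0,T]$. ■

**Lemma 3.** *Let $h$ be a first integral and $0<\gamma<(d+1)/2$. Then $[\nabla h]<\infty$, and:*

*(a) there are smooth functions $h_k$, each vanishing near the origin, with $[\nabla h_k-\nabla h]\to0$;*

*(b) there are network pairs $z^N=(V^N,q^N)$ of degree at most $N$ with $[q^N-q_h]\to0$ and $\|\mathcal Az^N\|=O(N^{-\gamma})$.*

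*Proof.* Fix a small $\varepsilon>0$. Along backward orbits inside $\Omega$, the integral of $|DF-A|$ is uniformly bounded. By Gronwall's inequality, their variational equation has a propagator of size $O(e^{(\Lambda+\varepsilon)t})$. The $j$-th derivative of $\varphi_{-t}$ solves this equation with a forcing made of products of lower derivatives of total order $j$. By induction it is $O(e^{j(\Lambda+\varepsilon)t})$.

Where $i\leqslant\tau\leqslant i+1$, write $h=h\circ\varphi_{-i}$ and $\tau=i+\tau\circ\varphi_{-i}$. This gives
$$|D^jh|+|D^j\tau|\leqslant C_je^{j(\Lambda+\varepsilon)k}\quad\text{on }\{\tau\leqslant k+1\},\quad j\geqslant1. \tag{7}$$
By Lemma 2,
$$[\nabla h\,1_{S_k\setminus S_{k+1}}]\leqslant C\sqrt{k+1}\,e^{-(\sigma-\Lambda-2\varepsilon)k/2}. \tag{8}$$
These bounds are summable because $\sigma>\Lambda$, so $[\nabla h]<\infty$.

Let $\chi$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $h_k=\chi(\tau-k)h$. The term $h\chi'\nabla\tau$ also obeys the bound (8), which proves (a). Since $\nabla\tau^{\mathrm T}F=1$,
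$$\big\|\mathcal A(h_k,-g^{\mathrm T}\nabla h_k)\big\|=\Big\|\int_0^T\big(h\,\chi'(\tau-k)\big)(x_t)\,\mathrm dt\Big\|\leqslant C\sqrt{k+1}\,e^{-(\sigma+\Lambda)k/2}. \tag{9}$$

Jackson's theorem (see [13], after extension to a cube) states that each $G\in C^j(\Omega)$ is uniformly within $C_jN^{-j}\|G\|_{C^j}$ of a polynomial of degree at most $N$. Take $k=\lfloor\log N/(\Lambda+2\varepsilon)\rfloor$. By (7), with $j$ large, both $h_k$ and $-g^{\mathrm T}\nabla h_k$ can be approximated within any prescribed power of $1/N$. Subtract the values at the origin to obtain $z^N$. For small $\varepsilon$, the right side of (9) is $O(N^{-\gamma})$, since $(\sigma+\Lambda)/(2\Lambda)=(d+1)/2$. ■

### C. Breakdown under Vanishing Offsets

Let $\mathcal R$ be the $L^2$ closure of the set of all $\mathcal Az$, where $z$ ranges over networks of all degrees. Let $\Pi$ be the orthogonal projection onto $\mathcal R^\perp$. For a first integral $h$, define
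$$Y_h=\Pi\mathcal D_0q_h,\qquad \kappa_h=\langle\mathcal D_0q_0,Y_h\rangle.$$
The number $\kappa_h$ measures whether moving from the true value function in the direction $h$ changes the part of the timing error that no network can fit.

**Lemma 4.** *If $\kappa_h\neq0$ for some first integral $h$, the learning step breaks down. If also $\mathbb E\zeta=0$, the lower bound in (5) holds, with a possibly smaller $c$, on $\Omega$ minus a fixed ball about the origin.*

*Proof.* Take a sequence as in Definition 2, and let $\bar e$ be the optimal residual divided by $\delta$. By Jackson's theorem, the network approximates $z_0$ uniformly within $O(\delta)$. Optimality and (3) give $\|\bar e\|\leqslant C$. The normal equations are
$$\langle\bar e,\ \mathcal Az+\delta\mathcal D_\delta q\rangle=0\quad\text{for every network pair }z=(V,q). \tag{10}$$
For a fixed polynomial pair they give $\langle\bar e,\mathcal Az\rangle\to0$. Hence $\langle\bar e,Z\rangle\to0$ for all $Z\in\mathcal R$.

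Next, apply Lemma 3(b) with a slightly larger exponent, so that $\|\mathcal Az^N\|=o(\delta)$. Insert $z^N$ in (10) and divide by $\delta$. By (4), $\langle\bar e,\mathcal D_0q_h\rangle\to0$. Together these limits give $\langle\bar e,Y_h\rangle\to0$.

Since $\mathcal A(\hat z-z_0)\in\mathcal R$, equation (3) shows that $\langle\bar e,Y_h\rangle=\langle\mathcal D_\delta\hat q,Y_h\rangle$. Therefore
$$\langle\mathcal D_\delta(\hat q-q_0),Y_h\rangle\to-\kappa_h\neq0. \tag{11}$$
By (4), $\liminf\|\hat q-q_0\|_{L^2(\Omega)}\geqslant|\kappa_h|/(C\|Y_h\|)$. This is the second claim in (5).

Suppose that $\hat q$ were uniformly bounded along a subsequence. Then (3) would give $\|\mathcal A(\hat z-z_0)\|=O(\delta)$. By Lemma 1(c), $\hat q\to q_0$ weakly. The left side of (11) would then tend to zero by (4), a contradiction. This proves the first claim.

Finally, let $\mathbb E\zeta=0$. Then $Y_h=-\zeta b(q_h)$. Let $Y'$ be $Y_h$ multiplied by the indicator that the window avoids a given ball about the origin. We still have $Y'\perp\mathcal R$, so $\langle\mathcal D_\delta\hat q,Y'\rangle=\langle\bar e,Y'\rangle$. Moreover, $\|Y'-Y_h\|\to0$ as the ball shrinks. For a small fixed ball it follows that
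$$\liminf|\langle\mathcal D_\delta(\hat q-q_0),Y'\rangle|\geqslant|\kappa_h|/2.$$
This expression involves only values of $\hat q-q_0$ outside the ball, and (4) completes the proof. ■

It remains to show that $\kappa_h\neq0$ is the typical case. We begin with offsets that vary between windows.

**Lemma 5.** *Suppose that $\operatorname{Var}\zeta>0$, and fix $Q$. There is a first integral $h$ such that $Y_h\neq0$ for every density $p$, and $\kappa_h\neq0$ for an open dense set of densities in the $L^\infty$ topology.*

*Proof.* Choose $i$ with $Be_i\neq0$. The function $V_0$ vanishes only at the origin. So the integral curve of $ge_i$ through the origin contains points $x_0\neq0$, arbitrarily close to the origin, with $q_0(x_0)\neq0$.

At such a point, some column of $g$ is not parallel to $F$. This is immediate if $\operatorname{rank}B\geqslant2$. If $\operatorname{rank}B=1$, it follows because $Be_i$ and $ABe_i$ are independent, by controllability and $n\geqslant2$. We may therefore choose $h$ with $q_h(x_0)\neq0$.

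For $q\in\{q_0,q_h\}$, integration by parts shows that the derivative of $b(q)$ at the window $(x_0,0)$, in direction $w$, is
$$q(\varphi_Tx_0)^{\mathrm T}w(T)-q(x_0)^{\mathrm T}w(0)+O(\|w\|_{L^1}).$$
Both derivatives are nonzero for a suitable $w$ concentrated near $t=0$. By (P1), they are also nonzero for some trigonometric polynomial. A small multiple of it gives a window $\mathsf w$ at which $b(q_0)b(q_h)\neq0$ and $x_T\neq x_0$. This window stays in $\operatorname{int}\Omega\setminus\{0\}$, so both functions are continuous there.

Elements of $\mathcal R$ do not depend on $\zeta$. Hence $\|Y_h\|^2\geqslant\operatorname{Var}\zeta\,\|b(q_h)\|^2>0$, and
$$\kappa_h=\operatorname{Var}\zeta\,\langle b(q_0),b(q_h)\rangle+(\mathbb E\zeta)^2\langle\Pi b(q_0),\Pi b(q_h)\rangle. \tag{12}$$
The set $\mathcal R$ does not depend on $p$. If $P_0$ projects onto it in $L^2(\mathsf M)$, then $I-\Pi=(P_0\,p|_{\mathcal R})^{-1}P_0\,p$. Thus $\kappa_h$ is real analytic on the convex, relatively open set of allowed densities. It suffices to show that it is not identically zero.

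Take $p$ proportional to $1_E+\varepsilon$, where $E$ is a neighborhood of $\mathsf w$. Let $\varepsilon\to0$, and then shrink $E$. The first inner product in (12) tends to the nonzero value of $b(q_0)b(q_h)$ at $\mathsf w$. Some linear critic has $\mathcal A(V,0)\neq0$ at $\mathsf w$, and multiples of it match $b(q_0)$ and $b(q_h)$ there. So both $\|\Pi b(q_0)\|$ and $\|\Pi b(q_h)\|$ tend to zero. ■

For a constant offset the first term in (12) is absent. We must then show that no network can absorb the shift. We do so with a differential operator that annihilates $\mathcal R$, modeled on John's equation for line integrals [14].

**Lemma 6.** *Suppose that $\zeta\equiv1$, that $f$ and $\mu_0$ are linear, and that $g$ is constant near $\Omega$. For every density $p$, there is a first integral with $Y_h\neq0$.*

*Proof.* Relabel the inputs so that $v=Be_1\neq0$. Let $a(s)$ be the monic polynomial of least degree $l\geqslant 1$ with $a(A)v=0$. The vector $L(s)=a(s)(sI-A)^{-1}v$ is a polynomial of degree $l-1$ with linearly independent coefficients.

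For $k=0,\dots,l+1$, the pair
$$(x,w)=\big(L(\mathrm ik\omega),\ a(\mathrm ik\omega)e_1\big)e^{\mathrm ik\omega t}$$
solves $\dot x=Ax+Bw$. Let $\partial_k$ be differentiation in this constant complex direction in the coordinates $(x_0,\theta)$. On functions $G(x_t,w(t),\dot w(t))$, it acts as $e^{\mathrm ik\omega t}\pi(\mathrm ik\omega)$, where
$$\pi(s)=\eta^{\mathrm T}L(s)+\alpha\,a(s)+\beta\,s\,a(s),\qquad(\eta,\alpha,\beta)=(\nabla_x,\partial_{w_1},\partial_{\dot w_1}).$$

Let $P(\xi_0,\dots,\xi_{l+1})$ be the discriminant of $\sum_k\binom{l+1}k\xi_k(-y)^k$, regarded as a polynomial of formal degree $l+1$ in $y$. It is homogeneous of degree $2l$. Replacing each $\xi_k$ by $\lambda^k\xi_k$ multiplies it by $\lambda^{l(l+1)}$.

Treat $\eta,\alpha,\beta$ as commuting variables, and substitute $\xi_k=\pi(\mathrm ik\omega)$. The polynomial in $y$ becomes
$$\pi(\mathrm i\omega\,y\partial_y)(1-y)^{l+1}=\sum_{j=0}^{l+1}c_j(y-1)^j.$$
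Each application of $y\partial_y$ lowers a positive order of vanishing at $y=1$ by exactly one. So $c_0$ is a nonzero multiple of $\beta$, and $c_1$ is linear in $(\alpha,\beta)$. At $\alpha=\beta=0$, the coefficients $c_2,\dots,c_{l+1}$ take all complex values as $\eta$ varies.

The discriminant vanishes to order two in $c_1$ when $c_0=0$. It has a nonzero derivative in $c_0$ when $y=1$ is a double root and the other roots are simple. Consequently,
$$P\big(\pi(0),\dots,\pi(\mathrm i(l+1)\omega)\big)=\beta\,W(\eta)+\text{terms of degree at least two in }(\alpha,\beta),$$
where $W\neq0$ is homogeneous of degree $2l-1$.

The integrands of $\mathcal Az$ and $b(q)$ are affine in $(w,\dot w)$, and only the latter contains $\dot w$. The endpoint terms of $\mathcal Az$ depend on the state alone. Hence, with $P(\partial)=P(\partial_0,\dots,\partial_{l+1})$,
$$P(\partial)\mathcal Az=0,\qquad P(\partial)b(q_h)=-\int_0^Te^{\mathrm il(l+1)\omega t}\big(\widetilde W(\nabla)h\big)(x_t)\,\mathrm dt, \tag{13}$$
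where $\widetilde W(\eta)=W(\eta)\,v^{\mathrm T}\eta\neq0$.

Suppose that $b(q_h)\in\mathcal R$ for every $h$. The first identity in (13) passes to $L^2$ limits in the sense of distributions, in the finitely many coordinates involved. By (P1)-(P2) and continuity, the integral in (13) vanishes at $w=0$ for every $x_0\in\operatorname{int}\Omega\setminus\{0\}$.

Apply this to the real and imaginary parts of $e^{\mathrm i\lambda h}$, which are again first integrals, and take the coefficient of $\lambda^{2l}$. Since $\nabla h(e^{At}x_0)=e^{-A^{\mathrm T}t}\nabla h(x_0)$, we obtain
$$\int_0^Te^{\mathrm il(l+1)\omega t}\,\widetilde W(e^{-A^{\mathrm T}t}\eta)\,\mathrm dt=0 \tag{14}$$
for every real $\eta\perp Ax_0$. As $n\geqslant2$, every $\eta\in\mathbb R^n$ is of this kind for some $x_0$.

The left side of (14) is a linear operator applied to the homogeneous polynomial $\widetilde W$. Its eigenvalues have the form $\int_0^Te^{st}\mathrm dt$ with $\operatorname{Re}s>0$, so none is zero. Thus $\widetilde W=0$, a contradiction. ■

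We can now state the main theorem. Densities carry the $L^\infty$ topology, and smooth positive definite costs carry the $C^\infty(\Omega)$ topology.

**Theorem 1.** *Let $n\geqslant2$ and let Assumptions 1-2 hold. For any window length $T$ allowed in Section II-B, the learning step breaks down in each of the following cases.*

*(a) $\operatorname{Var}\zeta>0$, the cost $Q$ is arbitrary, and $p$ belongs to an open dense set.*

*(b) $\operatorname{Var}\zeta>0$, the density $p$ is arbitrary, and $Q$ belongs to an open dense set.*

*(c) The offset is constant, $\zeta\equiv1$, the plant and $\mu_0$ are linear, $p$ is arbitrary, and $Q$ belongs to an open dense set.*

*If $\mathbb E\zeta=0$ in (a) or (b), the $L^2$ error stays bounded away from zero even outside a fixed ball about the origin.*

*Proof.* Case (a) follows from Lemmas 4 and 5. In cases (b) and (c), Lemmas 5 and 6 provide $h$ with $Y_h\neq0$. Once $h$ is fixed, $Y_h$ does not depend on $Q$, and $\kappa_h$ is a continuous affine function of $Q$. So the condition $\kappa_h\neq0$ is open.

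For density, replace $Q$ by $Q-t\,\nabla h_k^{\mathrm T}F$, with $h_k$ from Lemma 3(a). This cost is positive definite for small $t$, because $h_k$ vanishes near the origin. The value function becomes $V_0+th_k$, and $\kappa_h$ changes by
$$t\,\langle\mathcal D_0(-g^{\mathrm T}\nabla h_k),Y_h\rangle.$$
The inner product tends to $\|Y_h\|^2>0$ as $k\to\infty$. Fixing a large $k$, we find arbitrarily small $t$ with $\kappa_h\neq0$. Lemma 4 gives all the conclusions. ■

*Remark 1.* Theorem 1 is consistent with the weight estimate [1, (21)], which gives continuity in the offset for a fixed network. Passing from weights to functions involves the excitation constant and the norm of the basis. The theorem shows that their combined effect cannot be bounded independently of the network size. □

### D. A Size-Independent Tolerance

The spurious critics approach discontinuous functions, so a smoothness constraint should exclude them. We use the classical method of minimizing over a compact set [15]. Fix an integer $s>n/2+1$ and a radius $\rho$. Starting from $\hat\mu_0=\mu_0$, let $(\hat V_i,\hat\mu_{i+1})$ minimize the sum of the squared residuals (2) over $K$ windows, with $\mu=\hat\mu_i$, subject to
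$$\|(V,\nu)\|_{H^s(\Omega)}\leqslant\rho. \tag{15}$$
This is one convex quadratic constraint on the weights. We now allow any measurable offset, $\bar u(t)=u(t-\delta(t))$, which may differ between windows.

**Theorem 2.** *Let Assumptions 1-2 hold. Suppose that the exact iterates $\mu_0,\dots,\mu_{i^\star+1}$ are regular and that $\rho>\max_{i\leqslant i^\star}\|(V_i,\mu_{i+1})\|_{H^s(\Omega)}$. Then, almost surely, for every $\epsilon>0$ there are $K^\star$, $N^\star$ and $\delta^\star>0$ such that*
$$\|\hat V_i-V_i\|_{C^1(\Omega)}+\|\hat\mu_{i+1}-\mu_{i+1}\|_{C^1(\Omega)}\leqslant\epsilon,\qquad 0\leqslant i\leqslant i^\star,$$
*whenever $K\geqslant K^\star$, $N\geqslant N^\star$ and $\sup|\delta(t)|\leqslant\delta^\star$. For small $\epsilon$, all these learned policies are regular.*

*Proof.* Almost surely, the empirical law of $(x_0,\theta)$ converges weakly to its true law on the compact space of retained windows. Fix such a realization, and take any sequence with $K,N\to\infty$ and $\sup|\delta(t)|\to0$. Assume inductively that $\hat\mu_i\to\mu_i$ uniformly.

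Polynomials are dense in $H^s(\Omega)$. Hence there are pairs satisfying (15) that converge to $(V_i,\mu_{i+1})$, and their residuals tend to zero uniformly over windows. The minimal empirical mean square therefore tends to zero.

The ball (15) is compact in $C^1(\Omega)$. Along a subsequence, the minimizers converge in $C^1$ to some $(V,\nu)$. Their residuals converge uniformly to the residual of $(V,\nu)$ with policy $\mu_i$ and no offset. This limit is continuous and has zero mean square. Subtracting the identity satisfied by $(V_i,\mu_{i+1})$ and applying Lemma 1(a), we get $(V,\nu)=(V_i,\mu_{i+1})$. This completes the induction. The sequence was arbitrary, so the thresholds exist.

Finally, regularity is open in $C^1$ among smooth policies that vanish at the origin. The inward-pointing and Hurwitz conditions persist, a quadratic Lyapunov function handles a fixed neighborhood of the origin, and continuous dependence handles the bounded time needed to reach it. ■

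## IV. Example

Breakdown already occurs in an elementary linear-quadratic problem. Let $\dot x=u$ on the unit disk in $\mathbb R^2$, with $Q=|x|^2$ and $R=I$. Start at the optimal policy $\mu_0=\mu_1=-x$, so that $V_0=|x|^2$ and $d=2$. Take $\omega=1$, $\Gamma_j=2^{-j}\operatorname{diag}(1,2)$, a constant density $p$, and $\zeta=\pm1$ with equal probabilities. By steering between windows, these data can be collected on one trajectory with a globally Lipschitz input.

Consider the first integral $h=x_1^2/|x|^2$, where subscripts now denote coordinates. We have $q_0=-2x$, $q_h=-\nabla h$ and $\dot u=x+\dot w-w$. The vector $\dot w(0)-w(0)$ has mean zero and covariance $\Sigma=\varsigma\operatorname{diag}(1,4)$ for some $\varsigma>0$.

By (12), $\kappa_h=\langle b(q_0),b(q_h)\rangle$. Since $\nabla h$ is integrable, we can change variables as in (P3) and use dominated convergence. With $x$ uniform on the disk and $x^{\mathrm T}\nabla h=0$, this gives
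$$\lim_{T\to0}\frac{\kappa_h}{T^2}=2\,\mathbb E\big[x^{\mathrm T}\Sigma\nabla h\big]=-6\varsigma\,\mathbb E\Big[\frac{2x_1^2x_2^2}{|x|^4}\Big]=-\frac{3\varsigma}2\neq0.$$

Fix any sufficiently small $T>0$. By Lemma 4, the step breaks down, for every $\gamma<3/2$. On the other hand, every network with $N\geqslant2$ contains the exact solution. By Lemma 1(b), each such network recovers it as $\delta\to0$. Thus
$$\lim_{N\to\infty}\ \lim_{\delta\to0}\ \sup_\Omega|\hat\mu_1-\mu_1|=0,\qquad\text{whereas}\qquad\lim_{\delta\to0}\ \liminf_{N\to\infty}\ \sup_\Omega|\hat\mu_1-\mu_1|=\infty.$$
All exact iterates equal $(|x|^2,-x)$, so Theorem 2 applies to the same data.

## V. Conclusion

Network size and clock accuracy cannot in general be chosen separately in off-policy least-squares PI. In the generic cases of Theorem 1, the offset tolerance of the first step decays at least as fast as $N^{-\gamma}$ for every $\gamma<(d+1)/2$. Under the conditions of Theorem 2, a Sobolev constraint removes this dependence.

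We have not shown that the exponent is sharp, and we make no claim about later iterates of the unconstrained algorithm. Scalar plants remain open, as do constant offsets with a nonlinear plant or with a prescribed quadratic cost.
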